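\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[section]{algorithm}
\usepackage{algorithmic}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\cb}{\lceil \beta \rceil}
\newcommand{\tpa}{\textsf{TPA}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Using uniform samples to count linear extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A linear extension lists the elements of a poset so that each comes after
everything below it. Banks, Garrabrant, Huber and Perizzolo showed that the
number $L$ of linear extensions of an $n$-element poset can be estimated within
a factor $1+\epsilon$, with failure probability at most $\delta$, from
$O(n^3(\ln n)(\ln L)^2\epsilon^{-2}\ln\delta^{-1})$ random bits and comparisons
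on average. Their proof runs the Tootsie Pop Algorithm on a continuous
embedding. We give a short, self-contained proof that needs neither. The main
observation is that if relations are added to the poset in one fixed order,
then each addition keeps at least half of the linear extensions. Uniform samples
therefore suffice. Our analysis of the sampler also covers the weighted
distributions of the embedding, so it recovers their sampling theorem along
with their counting theorem, in both cases with smaller constants.
\end{abstract}

\section{Introduction}

Let $\preceq$ be a partial order on the items $[n]=\{1,\ldots,n\}$, where
$n\geq2$, and write $a\prec b$ when $a\preceq b$ and $a\neq b$. For a
permutation $x$, the item in position $i$ is $x(i)$, and the position of item
$a$ is $x^{-1}(a)$.

\begin{definition}
The {\em linear extensions} of $\preceq$ are the permutations $x$ with
$x^{-1}(a)<x^{-1}(b)$ whenever $a\prec b$. Their number is $L$, and $A=\ln L$.
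\end{definition}

For example, when $n=3$ and the only relation is $2\prec3$, the linear
extensions are $123$, $213$ and $231$. After a topological sort, which takes
$O(n^2)$ comparisons, we may assume that $a\prec b$ implies $a<b$. The case
$L=1$ is then recognized by checking whether $1\prec2\prec\cdots\prec n$.
Bounds in $O$ notation refer to $L\geq2$, $\epsilon\leq1$ and $\delta\leq1/2$.

Computing $L$ is \#P complete~\cite{bw}, so one looks for a random estimate
that is within a factor $1+\epsilon$ of $L$ with probability at least
$1-\delta$. Banks, Garrabrant, Huber and Perizzolo~\cite{bghp} obtained such an
estimate from an expected
\begin{equation}\label{EQN:main}
O\bigl(n^3(\ln n)(\ln L)^2\epsilon^{-2}\ln\delta^{-1}\bigr)
\end{equation}
random bits and comparisons. On the way, they showed that a family of weighted
distributions on linear extensions can be sampled exactly in $O(n^3\ln n)$
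expected steps. This paper gives a simpler proof of these results
(Theorems~\ref{THM:sample}--\ref{THM:cost}).

\paragraph{Previous results}
The classical way to count by sampling is to estimate the successive ratios in
a nested sequence of sets~\cite{jvv}. For linear extensions, the sets can be
formed by adding relations one at a time, with samples used to decide which way
each new relation should point~\cite{bw}; see~\cite{tk} for later schemes.
Every ratio is paid for, even one very close to $1$.

To make the cost depend on $\ln L$, Banks et al.\ use the Tootsie Pop Algorithm
(\tpa) of Huber and Schott~\cite{hs}. This requires continuously shrinking sets.
They therefore introduce weights and auxiliary real variables, and extend
Huber's exact uniform sampler~\cite{h06} to the weighted case. They quote the
Poisson law of \tpa{} and the running time bound of~\cite{h06}, and finish with
Poisson tail estimates.

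Huber~\cite{h25} later reduced the number of bits in the uniform sampler by
using deterministic sweeps. Wang~\cite{wang} has recently given a faster
sampler with an application to counting. That sampler is approximate, and its
analysis uses optimal transport.

We return to adding relations, but in an order that is the same for every poset.
A standard kind of exchange argument shows that each ratio is then at least
$1/2$ (Lemma~\ref{LEM:half}). A sample is kept until a new relation excludes it,
so a pass through all $\binom n2$ ratios takes at most $1+2\ln L$ samples on
average. One moment inequality then gives the whole error analysis.

We have not seen this ordering used for counting, but the tools combined with
it are known. Keeping the surviving samples is the idea of multilevel splitting.
The independent geometric counts in Lemma~\ref{LEM:run} appear in that setting
in Walter~\cite[Proposition~1.6]{walter}, who credits Simonnet for the finite
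case. Estimating a logarithm by the harmonic number of a geometric count is
inverse binomial sampling~\cite{degroot,oam}. The sampler is the bounding chain
of~\cite{h06}, with the weights of~\cite{bghp} and the sweeps of~\cite{h25}.
Our three cases in Theorem~\ref{THM:bound} follow the uniform case
in~\cite{h25}, and the quadratic in Lemma~\ref{LEM:blanks} is also from there.
We absorb the weights into a random deadline, and replace the stopping time
analysis by a one-sweep contraction. No result from these papers is assumed
below.

\paragraph{Organization}
Section~\ref{SEC:estimator} gives an estimator for nested finite sets, and
Section~\ref{SEC:nesting} builds such sets for linear extensions.
Section~\ref{SEC:sampling} describes the sampler. Section~\ref{SEC:analysis}
states and proves the bounds on error and cost.

\section{The harmonic estimator}
\label{SEC:estimator}

Suppose that $\Omega_0\supseteq\Omega_1\supseteq\cdots\supseteq\Omega_m$ are
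finite sets with
\begin{equation}\label{EQN:nested}
\#\Omega_0=L,\qquad \#\Omega_m=1,\qquad
q_k:=\#\Omega_k/\#\Omega_{k-1}\geq1/2\quad(1\leq k\leq m).
\end{equation}
Then $A=\sum_k\ln(1/q_k)$. Algorithm~\ref{ALG:run} estimates this sum.

\begin{algorithm}[ht]
\caption{\quad {\tt Run}}\label{ALG:run}
\begin{algorithmic}[1]
\ENSURE $S$ (estimate of $A$)
\STATE $S\leftarrow0$, {\bf draw} $X$ uniformly from $\Omega_0$
\FOR{$k$ from $1$ to $m$}
  \STATE $G_k\leftarrow0$
  \WHILE{$X\notin\Omega_k$}
    \STATE $G_k\leftarrow G_k+1$, $S\leftarrow S+1/G_k$,
      {\bf draw} a new $X$ uniformly from $\Omega_{k-1}$
  \ENDWHILE
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{LEM:run}
A run makes at most $1+2A$ draws on average, and
$\mean[e^{tS}]\leq\exp(A(e^t-1))$ for every real $t$.
\end{lemma}

\begin{proof}
If $X$ enters round $k$ uniform on $\Omega_{k-1}$ and independent of
$G_1,\ldots,G_{k-1}$, then the round is ordinary rejection sampling. So $X$
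leaves it uniform on $\Omega_k$ and independent of $G_1,\ldots,G_k$. By
induction the $G_k$ are independent, with $\prob(G_k=g)=q_k(1-q_k)^g$. The
number of draws is $1+\sum_kG_k$, and
$\mean[G_k]=(1-q_k)/q_k\leq2(1-q_k)\leq2\ln(1/q_k)$.

Put $u=e^t-1$. Convexity gives $e^{t/j}\leq1+u/j$ for $j\geq1$. Hence, by the
binomial series,
\[
\mean\Bigl[\,\prod_{j=1}^{G_k}e^{t/j}\Bigr]
\leq q_k\sum_{g\geq0}\frac{(u+1)\cdots(u+g)}{g!}(1-q_k)^g
=q_k\cdot q_k^{-(u+1)}=q_k^{-u}.
\]
Multiplying over $k$ gives $\mean[e^{tS}]\leq e^{Au}$.
\end{proof}

The number of runs needed depends on $A$, so, as in~\cite{bghp}, a first phase
decides the length of a second. Let $\eta=\ln(1+\epsilon)$.
\begin{enumerate}
\item Make $r_1=\lceil(4/3)\ln(2/\delta)\rceil$ runs, and let $Z_1$ be the sum
of their outputs.
\item Make $r_2=\lceil4(Z_1+r_1)/\eta^2\rceil$ new runs, and let $Z_2$ be the
sum of their outputs. Return $\hat L=\exp(Z_2/r_2)$.
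\end{enumerate}

\section{Nested sets: linear extensions}
\label{SEC:nesting}

List the $m=\binom n2$ pairs $(a,b)$ with $a<b$ by increasing $a$, and for each
$a$ by {\em decreasing} $b$:
\[
(1,n),(1,n-1),\ldots,(1,2),\quad(2,n),\ldots,(2,3),\quad\ldots,\quad(n-1,n).
\]
Let $\preceq_k$ be the union of $\preceq$ with the first $k$ pairs, and let
$\Omega_k$ be the set of permutations that respect $\preceq_k$. Then
$\#\Omega_0=L$, and $\Omega_m$ contains only the identity. In the example from
the introduction, $(1,3)$ removes $231$, then $(1,2)$ removes $213$, and $(2,3)$
removes nothing. The ratios are $2/3$, $1/2$ and $1$.

\begin{lemma}\label{LEM:half}
For $1\leq k\leq m$, the relation $\preceq_k$ is a partial order, and
$\#\Omega_k\geq\#\Omega_{k-1}/2$.
\end{lemma}

\begin{proof}
Every strict relation goes from a smaller item to a larger one, so only
transitivity needs checking. Let $a\prec_kb\prec_kc$. If both relations belong
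to $\preceq$, then $a\prec c$. Otherwise one of $(a,b)$ and $(b,c)$ is among the
first $k$ pairs. So is $(a,c)$, which is listed before both.

Now let $(a,b)$ be the $k$th pair and let $x\in\Omega_{k-1}\setminus\Omega_k$,
so that $b$ comes before $a$ in $x$. Because of the earlier pairs, every item
smaller than $a$ comes before $b$, and every item larger than $b$ comes after
$a$. Thus each item $c$ lying between them satisfies $a<c<b$. If we exchange $a$
and $b$, every pair of items whose order changes ends up in increasing order.
The result therefore lies in $\Omega_k$, and the exchange is an injection from
$\Omega_{k-1}\setminus\Omega_k$ into $\Omega_k$.
\end{proof}

So~\eqref{EQN:nested} holds, and every draw in Algorithm~\ref{ALG:run} is a
uniform linear extension of a poset on $[n]$. A comparison in $\preceq_k$ takes
one comparison in $\preceq$ and a constant-time test on the labels.

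\section{Sampling with or without weights}
\label{SEC:sampling}

Fix $\beta\in[0,n-1]$. Let $D$ equal $\cb$ with probability $1+\beta-\cb$, and
$\cb-1$ otherwise. Let $\pi_\beta$ be the distribution on linear extensions
proportional to
\[
w(x)=\prod_{a\in[n]}\prob\bigl(D\geq x^{-1}(a)-a\bigr).
\]
These are the weights of the continuous embedding
in~\cite[equation~(1)]{bghp}. Think of $a+D$ as a deadline for item $a$. For
counting we need only $\beta=n-1$. In that case $\pi_\beta$ is uniform and the
deadlines below never prevent a move.

\begin{definition}
A {\em word} is a sequence $y$ that contains each item once, and possibly some
blanks $*$, such that $y^{-1}(a)<y^{-1}(b)$ whenever $a\prec b$, and
$y^{-1}(a)\leq a+\cb$ for every item $a$. A {\em state} is a word without
blanks. The word $y$ {\em bounds} the state $x$ if $x^{-1}(a)\leq y^{-1}(a)$ for
every item $a$.
\end{definition}

The states form the support of $\pi_\beta$. All of them are bounded by
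\[
y_0=(\underbrace{*,\ldots,*}_{\cb},1,2,\ldots,n).
\]
A word without blanks bounds only itself, since positions have the same sum in
every permutation.

A {\em step} at $i\in[n-1]$ uses a fair bit $C$ and an independent copy of $D$.
Call $y$ {\em locked} if $y(i)$ is an item $a$ and either $a\prec y(i+1)$ or
$a+D\leq i$. (The relation $a\prec *$ is always false.) The step swaps $y(i)$
and $y(i+1)$ if $C=1$ and $y$ is not locked. It takes words to words, because
$D\leq\cb$. On states with $\beta=n-1$, this is the move of Karzanov and
Khachiyan~\cite{kk}.

\begin{lemma}\label{LEM:stationary}
For each $i$, a step at $i$ preserves $\pi_\beta$.
\end{lemma}

\begin{proof}
Let the states $x$ and $x'$ differ by the swap at $i$, with $x(i)=a$ and
$x'(i)=b$. Since $x'$ is a state, $i-a\leq\cb-1$, so the factor of $a$ in $w(x)$
is $1$. Writing $W$ for the product of the factors of the items other than $a$
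and $b$,
\[
w(x)\,\prob(x\to x')=W\,\prob(D\geq i+1-b)\cdot\tfrac12\,\prob(D\geq i+1-a).
\]
This is symmetric in $a$ and $b$, so the step is reversible.
\end{proof}

A {\em coupled step} updates a state $x$ and a word $y$ with the same $i$, $C$
and $D$, except that $x$ uses $1-C$ when $x(i)=y(i+1)$. Given the past, the bit
used by $x$ is still fair and independent of $D$, so $x$ makes an ordinary step.
The update of $y$ does not depend on $x$.

\begin{theorem}\label{THM:bound}
If $y$ bounds $x$, then it still does after any coupled step, and also after a
blank in position $n$ is deleted from $y$.
\end{theorem}

\begin{proof}
The deletion leaves a word, and each item that it shifts ends in a position at
least $n$. So the bound survives.

A step can break the bound only for an item $a$ that ends at $i+1$ in $x$ and at
$i$ in $y$. If $a$ began at $i$ in $x$ and at $i+1$ in $y$, then both swapped,
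which their opposite bits rule out. So $a$ began at the same position in both.
Then $x(i)\neq y(i+1)$ and the bits agreed. Exactly one of $x$ and $y$ swapped,
so the other was locked. There are two cases.
\begin{itemize}
\item $x(i)=y(i)=a$, and only $y$ was locked. The deadline of $a$ is the same in
both, so $a\prec b$ for $b=y(i+1)$. Then $i<x^{-1}(b)\leq y^{-1}(b)=i+1$, which
gives $x(i+1)=b$.
\item $x(i+1)=y(i+1)=a$, and only $x$ was locked. For $b=x(i)$, either
$b\prec a$ or $b+\cb\leq b+D+1\leq i+1$. As $y$ is a word, either condition
gives $y^{-1}(b)\leq i+1$. Since $y^{-1}(b)\geq x^{-1}(b)=i$ and $y(i+1)=a$, we
get $y(i)=b$.
\end{itemize}
In both cases $x$ and $y$ had the same entries at $i$ and $i+1$. Then both or
neither were locked, a contradiction.
\end{proof}

This gives the bounding property of~\cite[Theorem~1]{bghp}, whose bounding state
is the first $n$ entries of $y$. The condition that $y$ respect the order is
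left implicit there, and holds throughout their algorithm.

A {\em sweep} makes steps at $i=1,\ldots,n-1$ in turn, with independent inputs
$(C,D)$, and then deletes $y(n)$ if it is a blank. Starting from $y_0$, all
blanks lie in positions $1,\ldots,n-1$ between sweeps.
Algorithm~\ref{ALG:generate} is coupling from the past~\cite{pw} in the form
used in~\cite{h06,h25}.

\begin{algorithm}[ht]
\caption{\quad {\tt Sample}}\label{ALG:generate}
\begin{algorithmic}[1]
\ENSURE a state with distribution $\pi_\beta$
\STATE {\bf draw} and store the inputs for $T=\lceil n^2\ln n\rceil$ sweeps
\STATE apply these sweeps to $y_0$; if the result has no blanks, return it
\STATE $x\leftarrow{\tt Sample}$, using new randomness
\STATE apply the stored sweeps to $(x,y_0)$ by coupled steps, and return the
final $x$
\end{algorithmic}
\end{algorithm}

\section{Analysis}
\label{SEC:analysis}

Let $0<\epsilon\leq1$ and $0<\delta<1$, and recall that $A=\ln L$ and
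$\eta=\ln(1+\epsilon)$.

\begin{theorem}\label{THM:sample}
For every poset and every $\beta\in[0,n-1]$, Algorithm~\ref{ALG:generate}
returns an exact sample from $\pi_\beta$. On average it uses at most
$2n^3\ln n$ comparisons and $4n^3\ln n$ random bits. For integer $\beta$, the
bound on bits improves to $(4/3)n^3\ln n$.
\end{theorem}

\begin{theorem}\label{THM:error}
The estimate of Section~\ref{SEC:estimator}, applied to the sets of
Section~\ref{SEC:nesting}, satisfies
\[
\prob\bigl((1+\epsilon)^{-1}\leq\hat L/L\leq1+\epsilon\bigr)\geq1-\delta.
\]
\end{theorem}

\begin{theorem}\label{THM:cost}
On average, computing $\hat L$ takes at most $16M$ random bits, at most $24M$
comparisons, and $O(M)$ arithmetic and array operations, where
\[
M=n^3(\ln n)(A+1)^2\eta^{-2}\ln(4/\delta).
\]
In particular, the bound~\eqref{EQN:main} holds.
\end{theorem}

The bounds per sample in~\cite[Theorem~2]{bghp} are $8.6n^3\ln n$ comparisons
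and $4.3n^3(\ln n)(\lceil\log_2n\rceil+3)$ bits. The bound on total bits
in~\cite[Theorem~4]{bghp} is at least $4.3(\lceil\log_2n\rceil+3)M>16M$. (The
factor $\eta^2-\eta^3$ in that bound should carry the exponent $-1$, as it does
in their algorithm.)

The proof of Theorem~\ref{THM:sample} needs a bound on how long blanks survive.

\begin{lemma}\label{LEM:blanks}
After $T=\lceil n^2\ln n\rceil$ sweeps from $y_0$, some blank remains with
probability at most $1/4$.
\end{lemma}

\begin{proof}
The function $f(j)=n(n-1)-j(j-1)$ is nonincreasing on $\{0,\ldots,n\}$, and
\[
f(0)=f(1),\qquad f(n)=0,\qquad
f(j)=\tfrac12\bigl(f(j-1)+2\bigr)+\tfrac12f(j+1).
\]
Follow one blank, letting two blanks trade places when they are swapped. Give it
the score $f(j-1)+2$ at position $j<n$, and the score $0$ once it reaches $n$,
where it will be deleted. A nonzero score lies between $4(n-1)$ and $n^2$.

If the blank is at $j$ just before the step at $j$, then the word is not locked.
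With probability $1/2$ the blank stays at $j$ for the rest of the sweep, and
otherwise it advances to $j+1$. By downward induction from $f(n)=0$, its
expected score at the end of the sweep is $f(j)$.

Now let the blank begin a sweep at $j$. If $j=1$, its expected final score is
$f(1)=f(0)$. If $j>1$, the step at $j-1$ moves it left with probability at most
$1/2$, and it then finishes with score $f(j-2)+2\geq f(j)$. So its expected
final score is at most $\frac12(f(j-2)+2)+\frac12f(j)=f(j-1)$.

In either case the score falls by at least $2$ on average, which is at least a
fraction $2/n^2$ of its value. After $T$ sweeps the expected score is at most
$n^2e^{-2T/n^2}\leq1$, so the blank survives with probability at most
$1/(4(n-1))$. There are at most $n-1$ blanks.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:sample}]
Let $R$ be the event that blanks remain in line~2. As $\prob(R)\leq1/4$, the
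number of calls is geometric with mean at most $4/3$. In particular the
algorithm halts with probability one. Let $\nu$ be the law of its output.

Let $F$ be the random map on states that line~4 defines from the stored inputs.
Outside $R$, Theorem~\ref{THM:bound} shows that $F$ is constant, equal to the
word returned in line~2. So the output has the law of $F(X)$, where $X\sim\nu$
is independent of $F$. Thus $\nu$ is stationary for $F$. By
Lemma~\ref{LEM:stationary}, so is $\pi_\beta$. Since $\prob(F(x)=z,\,R^c)$ does
not depend on $x$, subtracting gives
\[
\nu(z)-\pi_\beta(z)=\sum_x\bigl(\nu(x)-\pi_\beta(x)\bigr)\,\prob(F(x)=z,\,R).
\]
Summing absolute values over $z$ yields
$\|\nu-\pi_\beta\|_1\leq\frac14\|\nu-\pi_\beta\|_1$, so $\nu=\pi_\beta$.

The $T$ sweeps contain $(n-1)T\leq n^3\ln n$ steps. On average, line~2 is
executed at most $4/3$ times, with one comparison per step, and line~4 at most
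$1/3$ times, with two. Each $C$ takes one bit. Each $D$ takes none if $\beta$ is
an integer. Otherwise it takes two on average, by comparing fair bits with the
binary digits of $1+\beta-\cb$ until they differ.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:error}]
For $|t|\leq1$ we have $e^t-1\leq t+t^2$. By Lemma~\ref{LEM:run}, the sum $Z$ of
$r$ independent runs therefore satisfies
\begin{equation}\label{EQN:mgf}
\mean\bigl[e^{t(Z-rA)}\bigr]\leq e^{rAt^2}\qquad(|t|\leq1).
\end{equation}
Put $s=1/(A+1)$, so that $As\leq1$ and $As^2\leq1/4$. Condition on the first
phase, and apply Markov's inequality to~\eqref{EQN:mgf} with $t=\pm\eta s/2$:
\[
\prob\bigl(|Z_2/r_2-A|>\eta\bigm|Z_1\bigr)
\leq2e^{-r_2\eta^2s/4}\leq2e^{-s(Z_1+r_1)}=2e^{-r_1}e^{-s(Z_1-r_1A)}.
\]
By~\eqref{EQN:mgf} with $t=-s$, the last expression has mean at most
$2e^{-3r_1/4}\leq\delta$. So $|\ln\hat L-\ln L|\leq\ln(1+\epsilon)$ with
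probability at least $1-\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{THM:cost}]
One run has mean $\sum_k\sum_{j\geq1}(1-q_k)^j/j=A$, so $\mean[Z_1]=r_1A$. Since
$2\eta^2\leq1$,
\[
\mean[r_1+r_2]\leq2r_1+4r_1(A+1)\eta^{-2}\leq(4A+5)r_1\eta^{-2}.
\]
Also $r_1\leq\frac32\ln(4/\delta)$. By Lemma~\ref{LEM:run}, the expected number
of draws is at most
\[
(2A+1)(4A+5)r_1\eta^{-2}\leq12(A+1)^2\eta^{-2}\ln(4/\delta).
\]
Make each draw by Algorithm~\ref{ALG:generate}, with the appropriate order
$\preceq_k$ and with $\beta=n-1$. Given everything before it, a draw costs on
average at most $(4/3)n^3\ln n$ bits, $2n^3\ln n$ comparisons and $O(n^3\ln n)$
operations. Multiplying gives the stated bounds. The only other work is to
invert each sample and compare two positions for each test $X\in\Omega_k$. This
adds $O(n)$ operations per draw and $O(n^2)$ per run.
\end{proof}

\section{Conclusion}

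The $(\ln L)^2$ bound of Banks et al.\ does not depend on a continuous
parameter. It holds for any nested sets that shrink by at most half at each
stage and can be sampled uniformly, because a sample needs replacing only when
it is excluded. For linear extensions, one fixed ordering of the pairs provides
such sets, and each is again the set of linear extensions of a poset. Any faster
exact uniform sampler for posets can therefore be substituted directly into the
counting algorithm.

\begin{thebibliography}{99}

\bibitem{bghp}
J.~Banks, S.~M. Garrabrant, M.~L. Huber and A.~Perizzolo.
Using TPA to count linear extensions.
{\em J. Discrete Algorithms}, 51:1--11, 2018.
Numbering follows arXiv:1010.4981.

\bibitem{bw}
G.~Brightwell and P.~Winkler.
Counting linear extensions.
{\em Order}, 8:225--242, 1991.

\bibitem{degroot}
M.~H. DeGroot.
Unbiased sequential estimation for binomial populations.
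{\em Ann. Math. Statist.}, 30:80--101, 1959.

\bibitem{h06}
M.~Huber.
Fast perfect sampling from linear extensions.
{\em Discrete Math.}, 306:420--428, 2006.

\bibitem{h25}
M.~Huber.
Generating uniform linear extensions using few random bits.
arXiv:2506.14725, 2025.

\bibitem{hs}
M.~Huber and S.~Schott.
Random construction of interpolating sets for high dimensional integration.
arXiv:1112.3692, 2011.

\bibitem{jvv}
M.~R. Jerrum, L.~G. Valiant and V.~V. Vazirani.
Random generation of combinatorial structures from a uniform distribution.
{\em Theoret. Comput. Sci.}, 43:169--188, 1986.

\bibitem{kk}
A.~Karzanov and L.~Khachiyan.
On the conductance of order Markov chains.
{\em Order}, 8:7--15, 1991.

\bibitem{oam}
B.~van Opheusden, L.~Acerbi and W.~J. Ma.
Unbiased and efficient log-likelihood estimation with inverse binomial sampling.
arXiv:2001.03985, 2020.

\bibitem{pw}
J.~G. Propp and D.~B. Wilson.
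Exact sampling with coupled Markov chains and applications to statistical
mechanics.
{\em Random Structures Algorithms}, 9:223--252, 1996.

\bibitem{tk}
T.~Talvitie and M.~Koivisto.
Approximate counting of linear extensions in practice.
{\em J. Artificial Intelligence Res.}, 81:643--681, 2024.

\bibitem{walter}
C.~Walter.
Rare event simulation and splitting for discontinuous random variables.
arXiv:1507.00919, 2015.

\bibitem{wang}
H.~Wang.
Optimal mixing of random-to-random shuffling on linear extensions.
arXiv:2611.19829, 2026.

\end{thebibliography}

\end{document}
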